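# Minimax Online Learning from Empirical Covering Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

In statistical learning, the complexity of a class can be measured on the data, through the covering numbers of its loss vectors. We determine what the same numbers guarantee in adversarial online learning. For every $q\in[2,\infty]$, every profile of empirical $L_q$ covering numbers and every number of experts, we give a formula for the minimax regret over $T$ rounds that is exact up to a factor $O(\ln^2 T)$. When the sup-norm covering numbers grow like $\varepsilon^{-d}$ and the number of experts is unrestricted, the regret is of order $\max\{\sqrt T,T^{(d-1)/d}\}$. The best previous bound was $T^{(d+1)/(d+2)}$. For $L_2$ covering numbers the rate is $\sqrt T$ when $d\le 1$, $T^{3/2-1/d}$ when $1<d<2$, and linear otherwise. A single algorithm, given only $T$, attains all these rates. It grows nets at many scales on the set of experts and runs a sleeping-experts learner in each ball of the resulting hierarchy. The same algorithm handles approximately low-rank losses with a polynomial dependence on the rank and none on the number of experts.

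## 1 Introduction

In prediction with expert advice (Cesa-Bianchi and Lugosi, 2006), a learner faces a set $\Theta$ of $K$ experts for $T$ rounds. In round $t$ it chooses a finitely supported distribution $P_t$ on $\Theta$, and then observes an arbitrary loss function $\ell_t:\Theta\to[0,1]$. Its regret against an expert $\theta$ is

$$R_T(\theta)=\sum_{t=1}^T\big(\langle P_t,\ell_t\rangle-\ell_t(\theta)\big).\tag{1}$$

The classical bound $\sqrt{T\ln K}$ is vacuous when $K$ is infinite or exponential in $T$. Statistical learning avoids this problem by identifying experts whose losses on the data are close, and bounding the error through empirical covering numbers (Dudley, 1967). Online, this is harder, because the learner finds out which experts were close only when the game is over.

Cohen and Mannor (2017) showed that empirical covering numbers still control the regret. If $\mathcal N(\varepsilon)$ sup-norm balls of radius $\varepsilon$ cover the vectors $(\ell_1(\theta),\dots,\ell_T(\theta))$, their algorithm achieves

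$$R_T(\theta)=\widetilde O\Big(\inf_{\varepsilon>0}\big\{\varepsilon T+\mathcal N(\varepsilon)+\sqrt{T\mathcal N(\varepsilon)}\big\}\Big)\qquad\forall\theta\in\Theta,\tag{2}$$

whatever $K$ is. This is optimal if only one covering number is known. However, it uses a single scale and a single norm, whereas Dudley's bound uses all scales of the weaker $L_2$ norm. Foster, Rakhlin and Sridharan (2017) point out how elusive empirical covering bounds have been in the adversarial setting. They obtain such bounds for supervised problems, but with factors that grow with $K$. To our knowledge, the optimal regret in terms of empirical covering numbers has remained unknown, even for polynomial covering numbers in the sup norm.

We settle this question. The bound (2) comes from a flat net, like the bound of Hazan and Megiddo (2007) for nonparametric prediction. Kuzborskij and Cesa-Bianchi (2020) replaced that net by a hierarchy of nets grown online, with a local learner in every ball and sleeping experts to combine them. We move their construction from the instance space to the set of experts, where the metric itself is revealed over time.

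**Arbitrary covering profiles.** Fix $q\in[2,\infty]$. Suppose that, for each $n$, the loss vectors are covered by $n$ balls of radius $r_n$ in the empirical $L_q$ norm. Define

$$s_n=\min_{i\le n}\,i^{1/q}r_i,\qquad a_n=\min\{1,T^{1/q}r_n\},$$

$$\Gamma_N=\max_{1\le n\le N}\Big(s_n\sqrt{nT}+\min\{na_n,\,Ts_n\}\Big).\tag{3}$$

Our algorithm has regret $O\big((1+\Gamma_T)\ln^2T\big)$ without knowing $q$ or the radii. Conversely, for every choice of $q$ and of the radii, no learner can guarantee less than $\Gamma_T/22$ when $K$ is unrestricted. For a given $K$, the minimax regret obeys the same two bounds with $\Gamma_N$ in place of $\Gamma_T$, where $N=\min\{T,\lfloor\log_2K\rfloor\}$.

In the sup norm, $\Gamma_T$ is within a factor of two of $\max_{n\le T}r_n\sqrt{nT}$. So, up to logarithmic factors, our bound is never worse than (2).

**Polynomial covering numbers.** Take $r_n=n^{-1/d}$. For $d<q$, applying (2) through a comparison of norms gives regret $T^{1-(1-d/q)/(d+2)}$. We show that the minimax regret is

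$$\widetilde\Theta\Big(\max\big\{\sqrt T,\;T^{1-\frac{1-d/q}{d}}\big\}\Big)\ \text{ if } d<q,\qquad\qquad \Theta(T)\ \text{ if } d\ge q.\tag{4}$$

For example, with $q=\infty$ and $d=2$ the regret falls from $T^{3/4}$ to $\sqrt T$. The case $q=\infty$ covers losses that are Lipschitz for an *unknown* $d$-dimensional metric on $\Theta$. The case $q=2$ shows how far online learning is from statistical learning: Dudley's integral is $O(\sqrt{dT})$ for every $d\ge 1$, while the regret is linear from $d=2$ onwards.

**Approximate rank.** Suppose the loss matrix is entrywise within $\alpha$ of a matrix of rank $\kappa$. The bound obtained from (2) is exponential in $\kappa$. Our algorithm has regret

$$\widetilde O\big(\kappa\sqrt T+\alpha\sqrt\kappa\,T\big),\tag{5}$$

and we show that the second term is necessary.

**Intuition about the proof.** Distances between experts can only grow with time. Hence points that were once separated stay separated, and a greedy net is never larger than the final packing number.

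An expert $\theta$ can be followed by a sequence of net points that changes whenever the current point drifts away from $\theta$. With a net of $n$ points there are fewer than $n$ changes. Each phase may use up the whole radius, so the tracking error is $n^{1/q}r_n$. This is the origin of $s_n$.

We then chain the scales. The learner in a ball combines the learners in nearby smaller balls, with a learning rate inversely proportional to its radius. Changes at fine scales are frequent but cheap. Two difficulties arise.

First, a ball that has been small so far may split widely in the next round, so the range of a local learner is not known in advance. We show that the experts responsible for such rounds form a packing. This is the origin of $a_n$.

Second, when $q<\infty$, a time-varying mixture of experts that are each close to $\theta$ need not be close to $\theta$. We therefore give each local learner a negative quadratic term in its regret. This term pays for the variance that the learner causes one level above.

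All proofs are in the appendices.

## 2 Definitions

Throughout, $T\ge2$ and $L=\lceil\log_2T\rceil$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants, and a tilde hides logarithmic factors.

For $v\in\mathbb R^T$ let $\|v\|_q=\big(\frac1T\sum_t|v_t|^q\big)^{1/q}$ and $\|v\|_\infty=\max_t|v_t|$, with the convention $1/\infty=0$. For $1\le q'\le q$,

$$\|v\|_{q'}\le\|v\|_q\le T^{1/q'-1/q}\|v\|_{q'}.\tag{6}$$

The *loss vector* of $\theta$ is $(\ell_1(\theta),\dots,\ell_T(\theta))$. We write $\rho_{q,t}(\theta,\theta')$ for the $\|\cdot\|_q$ distance between two loss vectors once all coordinates after the $t$-th are set to zero. This pseudometric is known at the end of round $t$. It is nondecreasing in $t$ and at most $1$.

**Definition 1 (Covering profile).** A *profile* is a sequence $r$ with $1\ge r_1\ge\dots\ge r_T\ge0$. A loss sequence *has $q$-profile $r$* if, for every $n\le T$, its loss vectors are covered by $n$ closed $\|\cdot\|_q$ balls of radius $r_n$ with centers in $\mathbb R^T$.

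**Definition 2 (Minimax regret).** For $2\le K\le\infty$, let $V_T(q,r,K)$ be the infimum over learners of the supremum of $R_T(\theta)$. The supremum ranges over all loss sequences on $K$ experts that have $q$-profile $r$, and over all $\theta$.

Our algorithms choose $P_t$ deterministically, so their bounds also hold against adaptive adversaries. Our lower bounds use oblivious adversaries and also apply to randomized learners.

## 3 Related work

Gofer et al. (2013) studied experts that branch over time and experts whose losses form a few clusters. Cohen and Mannor (2017), the closest work to ours, maintain a greedy packing of the experts at a single scale and select the scale by hedging. Our nets are built in the same way as theirs. Our first lower bound adapts the branching construction of Gofer et al. so that it respects all the covering numbers at once.

Hazan et al. (2016) introduced low-rank experts, proved a bound $O(\kappa\sqrt T)$, and asked about approximate rank. Koren and Livni (2017) obtained $\widetilde O(\sqrt{\kappa T})$ for exact rank, which is better than (5) at $\alpha=0$. Their treatment of approximate rank depends on $K$. So do the bounds of Foster, Rakhlin and Sridharan (2017) for experts, which have the statistical dependence on the covering numbers but carry polylogarithmic factors in $K$. Theorem 2 below determines how the minimax regret depends on $K$, with a slack that involves only $T$.

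Chaining was used in online learning by Cesa-Bianchi and Lugosi (1999) and Gaillard and Gerchinovitz (2015). Cesa-Bianchi et al. (2017) introduced hierarchies of learners in which each node treats its children as experts. These methods need the metric in advance. Sequential covering numbers (Rakhlin, Sridharan and Tewari, 2015) describe the worst case over all data, not the realized sequence. Blanchard (2024) builds recursive covers from past data under a smoothness assumption on the adversary.

From Kuzborskij and Cesa-Bianchi (2020) we take the dynamically grown hierarchy, the local learners, the use of sleeping experts (Freund et al., 1997), and the comparison with a depth chosen in hindsight. Their metric is fixed, so a ball keeps its place in the tree. Here parents and children drift apart, and a comparator corresponds to a path that moves over time.

Our local learner combines known devices:

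- the Prod update (Cesa-Bianchi, Mansour and Stoltz, 2007);
- weight sharing (Herbster and Warmuth, 1998);
- a default option that holds almost all the initial weight (Even-Dar et al., 2008);
- quadratic corrections whose negative terms cancel across layers (Chen, Luo and Wei, 2021).

The widths in our analysis, and the potential argument behind (5), are related to the eluder dimension of Russo and Van Roy (2013). The factor $\sqrt\kappa$ in (5) has a counterpart in misspecified linear bandits (Lattimore, Szepesvári and Weisz, 2020).

## 4 Description of the algorithm

Fix any expert $\theta_0$. The algorithm keeps a net $S_{q',\varepsilon}$ for each $1/q'\in\{0,\frac1L,\dots,1\}$ and each $\varepsilon\in\{1,\frac12,\dots,2^{-2L}\}$. A net is a list that initially contains only $\theta_0$, and it is extended by the following subroutine.

> **Subroutine** `grow`$(t)$
>
> 1. For each net $S_{q',\varepsilon}$: while some $\theta\in\Theta$ has $\rho_{q',t-1}(\theta,c)>\varepsilon$ for all $c\in S_{q',\varepsilon}$, append $\theta$ to the net.
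> 2. Give the $i$-th entry of each net the mass $\big((L+1)(2L+1)\,i(i+1)\big)^{-1}$.
> 3. Return the *pool* $Q_t$, which is the union of the nets, and the total mass $\nu_t(c)$ of each $c\in Q_t$.

Step 1 terminates because $[0,1]^{t-1}$ is totally bounded. The masses sum to at most $1$.

Let $b_k=16^{-k}T$, and let $D=O(\ln T)$ be the first index with $b_D\le1/T$. A *node* is a triple $v=(k,c,m)$ with level $0\le k\le D$ and $c,m$ in the pool. The *center* $c$ locates a sup-norm ball with radius of order $b_k$. The *baseline* $m$ is used to reduce variance.

A node chooses among the following *options*.

- The option `stop` plays $c$. It is always awake.
- If $k<D$, each node $(k+1,c',m')$ is an option. It is awake in round $t$ if $\rho_{\infty,t-1}(c,c')\le2b_k$.

A node is created as soon as $c$ and $m$ are both in the pool. Its *default* option is $(k+1,c,m)$, or `stop` if $k=D$. The default starts with weight $1$, and every other option starts with weight $0$.

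> **Algorithm 1** (Chaining over growing nets). Input: $T$.
>
> For each round $t=1,\dots,T$:
>
> 1. Call `grow`$(t)$ and create the new nodes.
> 2. At every node, add $T^{-2}$ to the weight of `stop`, and add $T^{-2}\nu_t(c')\nu_t(m')$ to the weight of each option $(k+1,c',m')$.
> 3. For $k=D,\dots,0$ and each node $v$ of level $k$, normalize the weights of the awake options to a distribution $p_v$. Set $P_t(v)=\sum_up_v(u)P_t(u)$, where `stop` contributes the point mass at the center of $v$.
> 4. Play $P_t=P_t(0,\theta_0,\theta_0)$ and observe $\ell_t$. Write $G_t(u)=\langle P_t(u),\ell_t\rangle$.
> 5. At every node $v=(k,c,m)$, let $\Pi$ be the projection onto $[\ell_t(c)-16b_k,\ \ell_t(c)+16b_k]$. For each awake option $u$ set
> $$x_u=\frac{\Pi\, G_t(u)-\Pi\,\ell_t(m)}{128\,b_k}\in\big[-\tfrac14,\tfrac14\big].$$
> Multiply the weight of $u$ by $(1-x_u-x_u^2)/Z$, where $Z=\sum_{u'}p_v(u')(1-x_{u'}-x_{u'}^2)$.

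Apart from `grow`, a round takes $O(|Q_t|^4\ln T)$ arithmetic operations. When $\Theta$ is finite, `grow` is a scan of the experts, so the total time is polynomial in $K$ and $T$.

## 5 Applications

All our upper bounds follow from one master inequality, Lemma 2 in Appendix B.

**Arbitrary covering profiles.** The first result holds simultaneously for all norms and profiles.

**Theorem 1.** *Run Algorithm 1 on any set of experts and any loss sequence. For every $q\in[2,\infty]$ and every $q$-profile $r$ of the sequence,*

$$R_T(\theta)\le C(1+\Gamma_T)\ln^2T\qquad\forall\theta\in\Theta.$$

The second result shows that this bound is tight for every profile, and accounts for the number of experts.

**Theorem 2.** *For every $q\in[2,\infty]$, every profile $r$ and every $2\le K\le\infty$, with $N=\min\{T,\lfloor\log_2K\rfloor\}$,*

$$\frac{\Gamma_N}{22}\le V_T(q,r,K)\le C(1+\Gamma_N)\ln^2T.$$

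When $N<T$, the upper bound uses the variant in Appendix A, which does not run in polynomial time.

With $r\equiv1$, the formula gives the classical rate $\sqrt{T\min\{T,\ln K\}}$. The second term of (3) can dominate when $q<\infty$. For instance, take $q=2$, with $r_n=T^{-1/2}$ for $n\le\sqrt T$ and $r_n=0$ afterwards. The first term is then at most $T^{1/4}$, while the second reaches order $\sqrt T$.

**Polynomial covering numbers.** Evaluating (3) gives the rates (4).

**Corollary 1.** *Let $r_n=n^{-1/d}$ and $K\ge2^T$. If $d\ge q$, then $V_T(q,r,K)\ge T/22$. If $d<q$, then*

$$\frac{T^\gamma}{22}\le V_T(q,r,K)\le C\,T^\gamma\ln^2T,\qquad\gamma=\max\Big\{\frac12,\ 1-\frac1d+\frac1q\Big\},$$

*and Algorithm 1 attains the upper bound.*

**Approximate rank.** The master inequality charges for the changes needed to follow one expert. Their number can be far smaller than the size of the net, as in the following case.

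**Definition 3 (Approximate rank).** A loss sequence has *$\alpha$-rank at most $\kappa$* if some matrix $M$ of rank at most $\kappa$ satisfies $|\ell_t(\theta)-M_{t,\theta}|\le\alpha$ for all $t$ and $\theta$.

**Theorem 3.** *On every sequence with $\alpha$-rank at most $\kappa$, where $\kappa\ge1$, Algorithm 1 satisfies*

$$R_T(\theta)\le C\big(\kappa\sqrt T\ln T+\alpha T\sqrt{\kappa\ln T}\big)\qquad\forall\theta\in\Theta.$$

*If $K\ge2^T$, every learner has regret $\Omega\big(T\min\{1,\ \alpha\sqrt\kappa/\ln^{3/2}T\}\big)$ on some such sequence.*

Since regret never exceeds $T$, these bounds determine the minimax regret up to logarithmic factors whenever $\alpha\ge\sqrt{\kappa/T}$.

## 6 Future work

We have not determined the exact logarithmic factors in Theorem 2, or the minimax regret for $q<2$. We also do not know whether the bound for finite $K$ can be attained in polynomial time. The obstacle is that Algorithm 1 pays again to locate the fine-scale comparator after every change at a coarser scale. Finally, it would be interesting to replace $\kappa\sqrt T$ by $\sqrt{\kappa T}$ in Theorem 3.

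## A Omitted algorithm

For finite $K$ we enlarge the pool, so that each of its elements denotes an expert that may vary with the round.

A *label* consists of a net and a position $i\le T$. In round $t$ it denotes the $i$-th entry of that net, or $\theta_0$ if the entry does not exist yet.

An *itinerary* is a list of $j<T$ pairs (round, label) with increasing rounds. In round $t$ it denotes the same expert as the label of its last pair with round at most $t$. If there is no such pair, it denotes $\theta_0$.

Let $W=T^2(L+1)(2L+1)$. There are at most $W^j$ itineraries with $j$ pairs, and we give each of them the mass $\frac14(2W)^{-j}$. We also add, for each $\theta\in\Theta$, an element that always denotes $\theta$, with mass $1/(2K)$. The total mass is at most $1$.

**Algorithm 2** is Algorithm 1 run with this fixed pool and these masses. The nets are still extended by `grow`. The empty itinerary takes the place of $\theta_0$ at the root. In round $t$, every loss, distance or point mass involving a pool element refers to the expert it denotes in that round.

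## B Learning with expert advice over moving balls

Everything in this appendix applies to both algorithms. We begin with a single node.

For a node $v$ of level $k$ and an option $u$ awake in round $t$, let $\bar x=\sum_{u'}p_v(u')x_{u'}$ and

$$\Delta_t(v,u)=128\,b_k\big(\bar x+\bar x^2-x_u-3x_u^2\big).$$

Since $|\bar x|,|x_u|\le\frac14$, we always have $\Delta_t(v,u)\ge-88b_k$.

**Lemma 1.** *Let $u$ be awake at $v$ throughout an interval $I$ of rounds, and let $\omega$ be its weight after step 2 in the first round of $I$. Then*

$$\sum_{t\in I}\Delta_t(v,u)\le128\,b_k\ln\frac{1+2/T}{\omega}.$$

*Proof.* Step 5 preserves the total weight at $v$, and step 2 adds at most $2T^{-2}$ per round. So no weight ever exceeds $1+2/T$.

For $|y|\le\frac12$ we have $\ln(1-y)\ge-y-y^2$. Taking $y=x_u+x_u^2$, for which $y^2\le2x_u^2$, gives $\ln(1-x_u-x_u^2)\ge-x_u-3x_u^2$. By Jensen's inequality, $-\ln Z\ge1-Z\ge\bar x+\bar x^2$.

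Hence step 5 changes the logarithm of the weight of $u$ by at least $\Delta_t(v,u)/(128b_k)$. Step 2 never decreases it. Summing over $I$ proves the claim. ∎

The next definition measures how widely a ball around $\theta$ can split in one round.

**Definition 4 (Widths and jumps).** For $\varepsilon>0$, let

$$w_t(\theta,\varepsilon)=\sup\big\{|\ell_t(\theta')-\ell_t(\theta)|:\ \rho_{\infty,t-1}(\theta,\theta')\le\varepsilon\big\}.$$

Round $t$ is a *jump* at radius $\varepsilon$ if $w_t(\theta,\varepsilon)>2\varepsilon$. We write $J(\theta,\varepsilon)$ for the sum of $w_t(\theta,\varepsilon)$ over the jumps.

**Definition 5 (Chains).** A *chain for $\theta$ of depth $k^*$*, where $1\le k^*\le D$, is a family of nodes $v_{k,t}=(k,c_{k,t},m_{k,t})$ for $0\le k\le k^*$ and $1\le t\le T$ such that

$$c_{k,t},m_{k,t}\in Q_t,\qquad\rho_{\infty,t-1}(c_{k,t},\theta)\le b_k,\qquad v_{0,t}=(0,\theta_0,\theta_0).$$

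Set $v_{k,0}=(k,\theta_0,\theta_0)$. Let $\chi_k$ be the number of rounds with $v_{k,t}\ne v_{k,t-1}$. Let $\Lambda_k$ be the largest of the numbers $\ln(T/\nu_t(c_{k,t}))$ and $\ln(T/\nu_t(m_{k,t}))$ over $t$.

Write $H_b(z)=\min\{z^2/b,\ |z|\}$.

**Lemma 2 (Master inequality).** *For every $\theta$ and every chain for $\theta$,*

$$\begin{aligned}R_T(\theta)\le C\bigg[&1+b_{k^*}\ln T+\sum_{k=1}^{k^*}b_k(\chi_{k-1}+\chi_k)\Lambda_k+\sum_{t=1}^T\big|\ell_t(c_{k^*,t})-\ell_t(\theta)\big|\\&+\sum_{k=0}^{k^*}\sum_{t=1}^TH_{b_k}\big(\ell_t(m_{k,t})-\ell_t(\theta)\big)+\sum_{k=0}^{k^*}J(\theta,4b_k)\bigg].\end{aligned}$$

*Proof.* Let $v_{k^*+1,t}$ be the `stop` option of $v_{k^*,t}$. For $k<k^*$, the centers of $v_{k,t}$ and $v_{k+1,t}$ are within $b_k+b_{k+1}\le2b_k$ of each other in $\rho_{\infty,t-1}$. So $v_{k+1,t}$ is an awake option of $v_{k,t}$ for every $k\le k^*$.

A node of level $k$ and each of its awake options put all their mass within $\rho_{\infty,t-1}$-distance $3b_k$ of the node's center. This follows by downward induction from $2b_k+3b_{k+1}\le3b_k$. Consequently, when $u$ is $v_{k,t}$ or one of its awake options,

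$$|G_t(u)-\ell_t(\theta)|\le w_t(\theta,4b_k).\tag{7}$$

Fix a round $t$ and define

$$g_k=G_t(v_{k,t})-\ell_t(\theta),\qquad\Phi_k=g_k+H_{256b_k}(g_k).$$

Fix also $k\le k^*$, and abbreviate $w=w_t(\theta,4b_k)$, $e=\ell_t(m_{k,t})-\ell_t(\theta)$ and $\Delta=\Delta_t(v_{k,t},v_{k+1,t})$. We claim that

$$\Phi_k-\Phi_{k+1}\le\Delta+2H_{b_k}(e)+14\,w\,\mathbf 1\{w>8b_k\}.\tag{8}$$

*Case $w>8b_k$.* By (7), $\Phi_k-\Phi_{k+1}\le3w$. Also $\Delta\ge-88b_k\ge-11w$. So (8) holds.

*Case $w\le8b_k$.* Applying (7) to `stop` gives $|\ell_t(c_{k,t})-\ell_t(\theta)|\le8b_k$. Hence the projection $\Pi$ at $v_{k,t}$ fixes $\ell_t(\theta)$, and it fixes $G_t(u)$ for every awake option $u$.

Put $\delta=\Pi\ell_t(m_{k,t})-\ell_t(\theta)$ and $\eta=1/(128b_k)$. Then $|\delta|\le\min\{|e|,24b_k\}$. Moreover $\bar x=\eta(g_k-\delta)$, and $x_u=\eta(g_{k+1}-\delta)$ for $u=v_{k+1,t}$. Using $\frac12g^2-\delta^2\le(g-\delta)^2\le2g^2+2\delta^2$, we obtain

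$$\Delta\ge\Big(g_k+\frac\eta2g_k^2\Big)-\big(g_{k+1}+6\eta g_{k+1}^2\big)-7\eta\delta^2.$$

The first bracket is at least $\Phi_k$. The second is at most $\Phi_{k+1}$, because $6\eta\le1/(256b_{k+1})$ and $6\eta|g_{k+1}|\le1$. Finally, $7\eta\delta^2\le2H_{b_k}(e)$. This proves (8).

Now sum (8) over $k$ and $t$. The regret in round $t$ is $g_0\le\Phi_0$, and $\Phi_{k^*+1}\le2|\ell_t(c_{k^*,t})-\ell_t(\theta)|$. It remains to bound the sum of the terms $\Delta$.

For $k<k^*$, split time into maximal intervals on which $(v_{k,t},v_{k+1,t})$ is constant. At most $\chi_k+\chi_{k+1}$ of them begin with a change. On each of these, step 2 ensures $\omega\ge e^{-2\Lambda_{k+1}}$, so Lemma 1 gives $O(b_{k+1}\Lambda_{k+1})$.

Any other interval begins at $t=1$ and uses the default option of $(k,\theta_0,\theta_0)$. There $\omega\ge1$, and Lemma 1 gives at most $256b_k/T$. These terms sum to $O(1)$ over $k$.

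At level $k^*$ there are at most $\chi_{k^*}+1$ intervals, each with $\omega\ge T^{-2}$. They contribute $O\big(b_{k^*}(\chi_{k^*}+1)\ln T\big)$. Since $\Lambda_{k^*}\ge\ln T$, this is within the stated bound. ∎

## C Proofs of the upper bounds

In Lemmas 3 and 4 and in Sections C.1 and C.2, the loss sequence has $q$-profile $r$.

We may assume that $r_n\ge T^{-2}$ for all $n$. Indeed, raising the radii to this value increases $s_n$ and $a_n$ by at most $T^{-3/2}$, and hence increases $\Gamma_N$ by at most $2$. Write $A_n=a_1+\dots+a_n$.

**Lemma 3 (Few large jumps).** *For all $\theta$, $\varepsilon>0$ and $i\le T$, fewer than $i$ rounds satisfy $w_t(\theta,\varepsilon)>\max\{2\varepsilon,4a_i\}$.*

*Proof.* Let $\lambda=\max\{2\varepsilon,4a_i\}$, and suppose that $t_1<\dots<t_i$ are such rounds. Widths are at most $1$, so $a_i<1$ and therefore $a_i=T^{1/q}r_i$.

For each $j\le i$, choose $\theta_j$ with $\rho_{\infty,t_j-1}(\theta_j,\theta)\le\varepsilon$ and $|\ell_{t_j}(\theta_j)-\ell_{t_j}(\theta)|>\lambda$. Put $\theta_{i+1}=\theta$.

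If $j<j'$, the loss of $\theta_{j'}$ in round $t_j$ is within $\varepsilon$ of that of $\theta$. Therefore

$$|\ell_{t_j}(\theta_j)-\ell_{t_j}(\theta_{j'})|>\lambda-\varepsilon\ge\lambda/2\ge2T^{1/q}r_i.$$

We have found $i+1$ loss vectors at pairwise $\|\cdot\|_q$ distance greater than $2r_i$. They cannot be covered by $i$ balls of radius $r_i$, a contradiction. ∎

**Lemma 4 (Tracking).** *For every $\theta$ and $n\le T$ there is a sequence $y^n=(y_1,\dots,y_T)$ with the following properties.*

1. *It starts at $y_1=\theta_0$ and changes at most $n-1$ times. Each $y_t$ is among the first $n$ entries of one fixed net and is present in that net in round $t$.*
2. *$\rho_{\infty,t-1}(y_t,\theta)\le8a_n$ for all $t$.*
3. *The errors $e_t=\ell_t(y_t)-\ell_t(\theta)$ satisfy, for every $b>0$,*

$$\sum_t|e_t|\le8Tn^{1/q}r_n+16A_n,\qquad\sum_tH_b(e_t)\le\frac{64\,T\,(n^{1/q}r_n)^2}{b}+16A_n.$$

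*Proof.* Choose $q'$ in the grid with $1/q\le1/q'<1/q+1/L$. By (6), $\rho_{q',t}\le\rho_{q,t}\le2\rho_{q',t}$. Let $\varepsilon$ be the smallest radius in the grid that is at least $\min\{1,2r_n\}$. Then $\varepsilon\le4r_n$.

The entries of $S=S_{q',\varepsilon}$ are pairwise more than $\varepsilon$ apart in $\rho_{q,T}$. Hence $|S|\le n$ at all times. (If $\varepsilon=1$, then $|S|=1$.) In round $t$, some entry of $S$ is within $2\varepsilon\le8r_n$ of $\theta$ in $\rho_{q,t-1}$.

Set $y_1=\theta_0$. For $t>1$, keep $y_t=y_{t-1}$ if $\rho_{q,t-1}(y_{t-1},\theta)\le8r_n$, and otherwise move to such an entry. Distances never decrease, so an abandoned entry is never used again. This proves property 1. Property 2 follows from (6) and $\rho_{\infty,t-1}\le1$.

The sequence has at most $n$ constant phases. Call the last round of each phase *exceptional*. The errors in the other rounds of one phase form a vector of $\|\cdot\|_q$ norm at most $8r_n$. So the errors in all non-exceptional rounds form a vector of norm at most $8n^{1/q}r_n$. Since $q\ge2$, the same bound holds for its $\|\cdot\|_1$ and $\|\cdot\|_2$ norms.

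By property 2, $|e_t|\le w_t(\theta,8a_n)$. Lemma 3 then shows that, for $i\le n$, the $i$-th largest value of $|e_t|$ is at most $\max\{16a_n,4a_i\}\le16a_i$. Thus the absolute errors in the exceptional rounds sum to at most $16A_n$. Property 3 follows. ∎

### C.1 Proof of Theorem 1

Let $R=1+\Gamma_T$. We may assume $T\ge256R$, since otherwise the trivial bound $R_T(\theta)\le T$ suffices.

**Choosing the chain.** Let $n^*$ be the least $n$ with $Ts_n\le R$. It exists because $Ts_T\le\Gamma_T$. By minimality, $s_{n^*}=(n^*)^{1/q}r_{n^*}$.

For $n<n^*$ we have $Ts_n>R$, so (3) gives $na_n\le R$. Since $a_n$ is nonincreasing and $a_1\le1\le R$, it follows that

$$na_n\le2R\quad\text{for all }n\le n^*,\qquad\text{and so}\qquad A_{n^*}=O(R\ln T).\tag{9}$$

Let $k^*$ be the largest $k$ with $b_k\ge16R/n^*$. Then $1\le k^*<D$ and $b_{k^*}n^*\le256R$. Define $n(k)=\lceil16R/b_k\rceil$ for $k<k^*$, and $n(k^*)=n^*$. This sequence is nondecreasing and $n(0)=1$. For all $k\le k^*$,

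$$b_k\,n(k)\ge16R,\qquad b_k\big(n(k)-1\big)\le256R,\qquad8a_{n(k)}\le b_k,\tag{10}$$

where the last inequality follows from the first and (9).

At level $k$, take the centers from $y^{n(k)}$. Take the baselines from $y^i$, where $i\le n(k)$ attains the minimum that defines $s_{n(k)}$. By Lemma 4 and (10), this is a chain for $\theta$. We bound the terms of Lemma 2 in turn.

**Bounding the cost of changes.** By property 1, $\chi_k\le2(n(k)-1)$ and $\Lambda_k=O(\ln T)$. By (10), $b_k(\chi_{k-1}+\chi_k)\Lambda_k=O(R\ln T)$. Also $b_{k^*}\ln T=O(R\ln T)$.

**Bounding the variance.** By (3), $Ts_n^2\le R^2/n$. Property 3, together with (9) and (10), gives

$$\sum_tH_{b_k}\big(\ell_t(m_{k,t})-\ell_t(\theta)\big)\le\frac{64R^2}{b_k\,n(k)}+16A_{n^*}=O(R\ln T).$$

**Bounding the jumps.** A jump at radius $4b_k$ has width greater than $8b_k\ge4a_{n^*}$. By Lemma 3 there are fewer than $n^*$ such jumps, and the $i$-th largest has width at most $4a_i$. Hence $J(\theta,4b_k)\le4A_{n^*}=O(R\ln T)$.

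**Bounding the approximation error.** By property 3,

$$\sum_t|\ell_t(c_{k^*,t})-\ell_t(\theta)|\le8Ts_{n^*}+16A_{n^*}=O(R\ln T).$$

There are $O(\ln T)$ levels, so Lemma 2 gives $R_T(\theta)=O(R\ln^2T)$. ∎

### C.2 Proof of the upper bound in Theorem 2

If $N=T$, apply Theorem 1. Otherwise run Algorithm 2, put $R=1+\Gamma_N$, and again assume $T\ge256R$.

Let $n^*$ be the least $n\le N$ with $Ts_n\le R$, and set $n^*=N$ if there is none. In either case (9) holds. Define $k^*$, $n(k)$ and the chain as in Section C.1, with two modifications.

- Each sequence $y^n$ is represented by one itinerary with at most $n-1$ pairs. In particular, $y^1$ is the empty itinerary.
- If no $n\le N$ has $Ts_n\le R$, both the center and the baseline at level $k^*$ are $\theta$ itself.

The bounds on the variance, the jumps and the approximation error use only indices $n\le n^*\le N$, so they remain valid. When the second modification applies, the variance at level $k^*$ and the approximation error are zero.

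It remains to bound the cost of changes. The nodes of the chain are now constant over $1\le t\le T$, so $\chi_k\le1$. The masses in Appendix A give $\Lambda_k=O(n(k)\ln T)$. This also holds under the second modification, because then $\Lambda_{k^*}=\ln(2KT)$ and $K<2^{n^*+1}$.

If $k<k^*$ and $n(k)=1$, then $\chi_{k-1}=\chi_k=0$. In all other cases $b_kn(k)=O(R)$. So each level again costs $O(R\ln T)$, and Lemma 2 concludes the proof. ∎

### C.3 Proof of the upper bound in Theorem 3

Put $b=\sqrt T/(\kappa\ln T)$. We may assume $T\ge256$, $b\ge1$ and $\alpha\le1/16$, since otherwise the bound is trivial. We may also assume $\alpha\ge1/T$, since raising $\alpha$ to $1/T$ changes the bound by at most a constant factor.

**Size of the net.** Consider $S=S_{\infty,\varepsilon}$ with $4\alpha\le\varepsilon<8\alpha$. The columns of $M$ indexed by $S$ have sup norm at most $2$, are more than $2\alpha$ apart, and lie in a space of dimension at most $\kappa$. Comparing volumes gives $|S|\le(1+2/\alpha)^\kappa\le(3T)^\kappa$.

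**Number of changes.** Let $n=\lfloor3\kappa\log_2T\rfloor+1$. Start from $\theta_0$, and keep the current expert until a round $t$ in which its loss differs from $\ell_t(\theta)$ by more than $12\alpha\sqrt n$. In the next round, move to an entry of $S$ that is within $\varepsilon$ of $\theta$ in $\rho_{\infty,t}$.

We claim that there are fewer than $n$ such rounds. Suppose instead that $t_1<\dots<t_n$ are the first $n$ of them, with current experts $\theta_1,\dots,\theta_n$. In particular $n\le T$. Let $B_{ij}=M_{t_i,\theta_j}-M_{t_i,\theta}$ and $\beta=10\alpha$. Then

$$|B_{ij}|\le2\ \text{ for all } i,j,\qquad|B_{ij}|\le\beta\ \text{ for } i<j,\qquad|B_{jj}|\ge\beta\sqrt n.$$

The matrix $B$ has rank $\kappa'\le\kappa$. Write $B_{ij}=\langle u_i,z_j\rangle$, where the $u_i$ span $\mathbb R^{\kappa'}$. Define the positive definite matrices

$$U_j=\frac{\beta^2}{4n}\sum_{i\le n}u_iu_i^\top+\sum_{i\le j}u_iu_i^\top,\qquad 0\le j\le n.$$

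Then $z_j^\top U_{j-1}z_j\le j\beta^2\le B_{jj}^2$. By the Cauchy–Schwarz inequality, $u_j^\top U_{j-1}^{-1}u_j\ge1$, and hence $\det U_j\ge2\det U_{j-1}$.

On the other hand, $U_n=(1+4n/\beta^2)U_0$. Therefore $2^n\le(1+4n/\beta^2)^{\kappa}\le T^{3\kappa}$, which contradicts the choice of $n$.

**Applying the master inequality.** Let $k^*$ be the largest $k$ with $b_k\ge b$. Then $1\le k^*<D$ and $b_{k^*}\le16b$. At level $k^*$, use the sequence above as both center and baseline. At all coarser levels use $\theta_0$.

Since $b_k\ge1$ for $k\le k^*$, this is a chain and there are no jumps. We have $\chi_{k^*}<n$ and $\Lambda_{k^*}=O(\kappa\ln T)$, while $\chi_k=0$ for $k<k^*$. The variance at level $k$ is at most $T/b_k$. Lemma 2 gives

$$R_T(\theta)=O\Big(b\,n\,\kappa\ln T+\frac Tb+n+\alpha T\sqrt n\Big)=O\big(\kappa\sqrt T\ln T+\alpha T\sqrt{\kappa\ln T}\big).\qquad∎$$

## D Additional proofs

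### D.1 Proof of the lower bound in Theorem 2

Fix $n\le N$. We use the experts $\{-1,1\}^n$, duplicating them if $K>2^n$.

We construct two random loss sequences. Every realization has $q$-profile $r$, and every expert has conditional mean loss $\frac12$ given the past. So every learner has expected total loss $T/2$. Each realization has at most $n+1$ distinct loss vectors, so only covers by $i\le n$ balls need to be checked.

**The first term.** Let $h=s_n/3$, and form $n$ phases of $\mu=\lfloor T/n\rfloor\ge T/(2n)$ rounds each. Draw independent uniform signs $\xi_t$. Let $\sigma_j$ be the sign of their sum over phase $j$, with ties resolved as $+1$. In round $t$ of phase $j$, set

$$\ell_t(\theta)=\tfrac12-h\,\theta_j\,\xi_t\,\mathbf 1\{\theta_l=\sigma_l\text{ for all }l<j\}.$$

In any remaining rounds all losses are $\frac12$.

By Khintchine's inequality, a sum of $\mu$ independent uniform signs has expected absolute value at least $\sqrt{\mu/2}$. Therefore

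$$\mathbb E\,R_T(\sigma)\ge hn\sqrt{\mu/2}\ge\frac{s_n\sqrt{nT}}6.$$

The loss vector of $\theta$ is determined by the first index $j$ with $\theta_j\ne\sigma_j$, taken to be $n+1$ for $\theta=\sigma$. Two vectors with indices $j<j'$ agree outside phases $j,\dots,j'$, and differ by at most $2h$ in each round.

Split the $n+1$ indices into $i$ groups of at most $\lceil(n+1)/i\rceil\le2n/i$ consecutive values. Each group has diameter at most

$$2h(2/i)^{1/q}\le s_n\,i^{-1/q}\le r_i.$$

So the sequence has $q$-profile $r$.

**The second term.** Let $h=\frac12\min\{a_n,Ts_n/n\}$ and $p=n/(2T)$. Draw $\sigma$ uniformly from $\{-1,1\}^n$, and mark each round independently with probability $p$.

Suppose that $j$ of the rounds before round $t$ are marked. If $j\ge n$, all losses in round $t$ are $\frac12$. Otherwise, experts that disagree with $\sigma$ in one of the first $j$ coordinates have loss $\frac12$, and the other experts have loss

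$$\ell_t(\theta)=\tfrac12-\tfrac{ph}2+h\,\mathbf 1\{t\text{ is marked and }\theta_{j+1}\ne\sigma_{j+1}\}.$$

These losses lie in $[0,1]$ and have conditional mean $\frac12$.

The loss of $\sigma$ never exceeds $\frac12$. By Markov's inequality, with probability at least $\frac12$ fewer than $n$ rounds are marked. On this event the total loss of $\sigma$ is $T/2-nh/4$. Hence

$$\mathbb E\,R_T(\sigma)\ge\frac{nh}8=\frac{\min\{na_n,Ts_n\}}{16}.$$

Every loss vector has the form $\frac12-\frac{ph}2\mathbf 1\{t\le\tau\}$ for some $\tau\le T$, possibly with $h$ added to one coordinate. Split time into $i$ blocks of at most $2T/i$ rounds, and round $\tau$ up to the end of its block. This gives a cover by $i$ balls of radius at most

$$hT^{-1/q}+\frac{ph}2\Big(\frac2i\Big)^{1/q}\le\frac{r_n}2+\frac{s_n\,i^{-1/q}}4\le r_i.$$

So this sequence also has $q$-profile $r$.

Finally, $\max\{x/6,\ y/16\}\ge(x+y)/22$ for all $x,y\ge0$. Applying this to the two bounds and maximizing over $n\le N$ gives $V_T(q,r,K)\ge\Gamma_N/22$. ∎

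### D.2 Proof of Corollary 1

If $d\ge q$, then $s_n=1$ for all $n$, so $\Gamma_T\ge T$.

If $d<q$, then $s_n=n^{1/q-1/d}$. The first term of (3) is a power of $n$, so it is largest at $n=1$ or $n=T$, and its maximum is $T^\gamma$. The second term is at most $T^{1/q}n^{1-1/d}$. For $d\ge1$ this is at most $T^{1-1/d+1/q}$, and for $d<1$ it is at most $T^{1/q}\le\sqrt T$.

Thus $T^\gamma\le\Gamma_T\le2T^\gamma$, and Theorems 1 and 2 apply. ∎

### D.3 Proof of the lower bound in Theorem 3

Let $h=\min\{1,\ c_0\alpha\sqrt\kappa/\ln^{3/2}T\}$ for a small absolute constant $c_0>0$. Use the experts $\{-1,1\}^T$, and draw $\sigma$ uniformly among them. Let $\tau(\theta)$ be the first coordinate where $\theta$ differs from $\sigma$, with $\tau(\sigma)=T+1$. Set

$$\ell_t(\theta)=h\,\mathbf 1\{\tau(\theta)\le t\}.$$

Every expert has conditional mean loss at least $h/2$ in each round, while $\sigma$ has zero loss. So the expected regret is at least $hT/2$.

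It remains to bound the $\alpha$-rank. If $h\le\alpha$, the zero matrix suffices. Otherwise we use the standard argument for the triangular matrix (see Alon et al., 2013).

Write $\mathbf 1\{\tau\le t\}=\langle u_t,z_\tau\rangle$, with coordinates indexed by dyadic intervals. Here $u_t$ indicates the intervals in the dyadic decomposition of $\{1,\dots,t\}$, and $z_\tau$ indicates the intervals that contain $\tau$. These $2T+1$ vectors have squared Euclidean norm $O(\ln T)$.

For any $\delta\in(0,1)$, the lemma of Johnson and Lindenstrauss (1984) gives a linear map into dimension $O(\delta^{-2}\ln T)$ that changes each of their inner products by at most $\delta$ times the product of the two norms. Taking $\delta$ to be a small multiple of $\alpha/(h\ln T)$ shows that the $\alpha$-rank is $O(h^2\ln^3T/\alpha^2)$. This is at most $\kappa$ when $c_0$ is small enough. ∎
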